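\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Sharp Threshold for Finding Unbalanced Clusters\\ in Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized cuts miss small clusters, and Qian and Saligrama proposed to repair this by building other graphs on the same nodes. We determine how far any method can go on worst-case undirected graphs. Suppose that a random walk step stays in a cluster with probability at least $\theta$, that the walk inside the cluster has second eigenvalue at most $\nu$, and that the cluster has volume at most $m$. The rest of the graph is arbitrary, and most of the cluster's edges may leave it. Given $\theta$, $m$ and one random labeled point, a polynomial-time semidefinite program returns a set of expected volume at most $m$ with expected recall at least $(\theta-\nu)/(1-\nu)$, up to any desired accuracy. Here points are weighted by their degree inside the cluster. If $m$ is a fraction $\alpha$ of the total volume, the minimax recall is exactly $\max\{\alpha,(\theta-\nu)/(1-\nu)\}$. There is an all-or-nothing transition at $\theta=\nu$. If $\theta>\nu$, one label gives expected recall $99\%$ within volume $Km$, where $K$ depends only on $\theta$ and $\nu$. If $\theta\le\nu$, no fixed number of random labels and no fixed $K$ guarantee recall $1\%$. Above the threshold we also find, without labels, a cut of nearly the promised conductance at the scale of the cluster.
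\end{abstract}

\section{Introduction}

Small clusters that lie close to other data are a known weakness of graph-based clustering and semi-supervised learning (SSL). Qian and Saligrama \cite{QS,AQS} showed that the ratio cut and normalized cut (NCut) objectives prefer a balanced cut unless the valley around a small cluster is deep, and that the required depth grows as the cluster shrinks. Their remedy is to build a family of graphs on the same nodes, partition each of them, and select a sizable cut of least value. Their analysis gives the limiting value of a fixed cut. It leaves open the question behind the method: which clusters can be found however unbalanced the data are, and which defeat every method?

Nadler and Galun \cite{NG} traced the failures of spectral clustering to a comparison between the time needed to leave a cluster and relaxation times. Known worst-case guarantees apply when leaving is much the slower of the two. Zhu, Lattanzi and Mirrokni \cite{ZLM} recover a cluster from a seed when its inner spectral gap exceeds its conductance by a factor logarithmic in its volume, and Orecchia and Zhu \cite{OZ} improve the resulting cut. Makarychev, Makarychev and Vijayaraghavan \cite[Theorem 7.2]{MMV} find a small cut of comparable size and cost when the cluster carries a regular expander whose gap exceeds $16$ times the ratio of boundary edges to expander edges. Sinop \cite{Sinop} allows arbitrary cluster sizes when the whole graph splits into clusters and there is a large constant eigengap. A recent preprint \cite{Taming} treats expanders with sparse boundaries, amid arbitrary noise, in sublinear time. Several of these algorithms are much faster than ours. However, they concern clusters that keep most of their edges, and they do not locate the point at which recovery becomes impossible. Such points are known for random models, for instance the Kesten--Stigum threshold of the two-community block model \cite{Mas,MNS}. We know of no counterpart for arbitrary graphs.

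We prove that there is one. Unbalanced clusters can be located from a label on every graph exactly when \emph{the probability $\theta$ of staying in the cluster for one step exceeds the second eigenvalue $\nu$ of the walk inside it}. For the walk conditioned to remain in a set, the condition reads
\[
\theta_1^2>\theta_2,
\]
where $\theta_1,\theta_2$ are the two largest eigenvalues of the transition matrix restricted to that set. The threshold holds at every conductance. A cluster that keeps only $1\%$ of its edges can be located in any surrounding graph if $\nu<0.01$. If we only know that $\nu\le 0.01$, then in the worst case it cannot.

Section 2 defines the problem and credits the ideas that we use. Section 3 gives the algorithm, which keeps the outline of \cite{QS}: a parameterized family of graphs on the given nodes, followed by min-cut selection. Section 4 states the guarantees and the matching impossibility results. Section 5 contains examples and limitations. All proofs are in the appendix.

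\section{Problem Definition}

Let $G$ be a graph on a set $V$ of $n$ nodes, with symmetric weights $w_{xy}\ge0$ and degrees $d(x)=\sum_y w_{xy}>0$. Loops are allowed, and sums over $x,y$ run over ordered pairs. The graph may be a $k$-NN, RBF or rank-modulated graph of a sample, or any other network. Write
\[
\vol(S)=\sum_{x\in S}d(x),\qquad \Cut(S)=\sum_{x\in S,\,y\notin S}w_{xy},\qquad P_{xy}=\frac{w_{xy}}{d(x)} .
\]
The matrix $P$ is a self-adjoint contraction for $\langle g,h\rangle=\sum_x d(x)g(x)h(x)$.

Proximal clusters have no crisp boundary, so we describe a cluster by a modulation of the nodes.

\begin{defn}
A \emph{cluster} is a function $u:V\to[0,\infty)$ with $\langle u,Pu\rangle>0$. Its \emph{retention} and \emph{edge law} are
\[
\theta(u)=\frac{\langle u,Pu\rangle}{\langle u,u\rangle},\qquad
\omega_u(x,y)=\frac{w_{xy}u(x)u(y)}{\langle u,Pu\rangle}.
\]
Let $\pi_u$ be the marginal of $\omega_u$. The \emph{memory} $\nu(u)$ is the least $\nu\in[0,1]$ such that
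\begin{equation}\label{eq:mix}
\E_{\omega_u}[h(x)h(y)]\le \nu\,\E_{\pi_u}h^2+(1-\nu)(\E_{\pi_u}h)^2\qquad\text{for all }h:V\to\mathbb{R}.
\end{equation}
We write $u\in\cC(\theta,\nu,m)$ if $\theta(u)\ge\theta$, $\nu(u)\le\nu$ and $\vol(\supp u)\le m$.
\end{defn}

Thus $\nu(u)$ is the second largest eigenvalue of the random walk with weights $w_{xy}u(x)u(y)$, or $0$ if that eigenvalue is negative or absent. Inequality \eqref{eq:mix} holds for every $\nu\ge\nu(u)$. Two choices of $u$ matter most.

\smallskip\noindent
{\bf (1) Hard clusters.} Take $u=\mathbf 1_C$, which we identify with $C$. Then $1-\theta(C)=\Cut(C)/\vol(C)$ is the conductance of $C$, and $\nu(C)$ is the memory of the walk on the induced subgraph. The law $\pi_C$ is proportional to the degree inside $C$.

\smallskip\noindent
{\bf (2) Soft clusters.} Let $C$ induce a connected subgraph, and let $\theta_1>\theta_2$ be the two largest eigenvalues of $(P_{xy})_{x,y\in C}$. Take for $u$ the Perron eigenvector, extended by zero. The modulated walk has matrix $P_{xy}u(y)/(\theta_1u(x))$ and is the walk conditioned never to leave $C$. Hence $\theta(u)=\theta_1$, $\nu(u)=\max\{\theta_2,0\}/\theta_1$ and $\pi_u\propto d\,u^2$.

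\begin{defn}
A \emph{rule with budget $b$} knows $G$, receives some labeled nodes, and returns a random set $\widehat S$ with $\E\vol(\widehat S)\le b$ for every value of the labels. A \emph{one-label rule} receives one node drawn from $\pi_u$. For a hard cluster $C$, a \emph{rule with $J$ labels per class} receives $J$ nodes drawn from $\pi_C$ and $J$ nodes drawn from $V\setminus C$ in proportion to degree, all independently. The \emph{recall} of a rule on $u$ is $\E\,\pi_u(\widehat S)$.
\end{defn}

A one-label rule amounts to a matrix $Q\in[0,1]^{V\times V}$ with $\sum_y d(y)Q_{xy}\le b$ for each $x$: given the label $x$, it includes $y$ with probability $Q_{xy}$. Its recall is $\E_{\pi_u\otimes\pi_u}Q$. Throughout, $0<\theta<1$, $0\le\nu<1$, $0<m<\vol(V)$, and
\[
\alpha=\frac{m}{\vol(V)},\qquad r=\frac{\theta-\nu}{1-\nu}.
\]
Blind guessing, $Q\equiv\alpha$, has budget $m$ and recall $\alpha$. The unbalanced regime is $\alpha\to0$.

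\subsection{Graph Partitioning Algorithms}

By Proposition 1 of \cite{QS}, NCut rejects a cluster of volume fraction $\alpha$ once its cut value exceeds $4\alpha(1-\alpha)$ times that of a balanced cut. This criterion involves the whole graph and becomes harsher as $\alpha\to0$. In contrast, $\theta(u)$ and $\nu(u)$ depend only on the edges that touch the cluster.

Diffusion from a labeled point avoids the comparison with balanced cuts, but it meets another difficulty. A walk may need order $\log|C|$ steps to spread over $C$, and it loses mass at each step. When $\theta$ is a fixed constant, almost none of the mass need remain by then.

\subsection{Our Algorithm}

We view $Q$ as a new weighted directed graph on $V$, the \emph{membership graph}, in which every neighborhood has volume at most $m$. We want all clusters to be dense in this one graph.

To see where the threshold comes from, suppose that we knew clusters $u_1,u_2,\dots$ of retention $\theta$. Embed each node as the vector $(u_1(x),u_2(x),\dots)$ and normalize it to unit length. By Cauchy--Schwarz, the two ends of a cluster edge have inner product at least $\theta$ on average. By \eqref{eq:mix}, fluctuations inside a cluster explain at most $\nu$ of this. Any excess must come from a direction shared by the whole cluster. Since we do not know the clusters, we play a game against a convex relaxation of them. The relaxation is chosen so that nothing is lost in the volume or in the recall.

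Normalizing an embedding goes back to \cite{NJW}, and energy bounds for it appear in \cite{LOT}. Passing from correlation along edges to global correlation is the method of \cite{AKKSTV}. Semidefinite programs for small sets appear in \cite{RST}, and programs that are competitive on an unknown set appear in \cite{MMV}. Our Lemma~\ref{lem:game} is in the spirit of Lieb's inequality for intersecting domains \cite{Lieb}, with the minimax theorem in place of an average over translations. The later steps use personalized PageRank \cite{ACL}, a logarithmic estimate of Moser's type \cite{Moser}, and flow improvement \cite{AL}. The hard instances are versions of the noisy cube and the short-code graph, which are familiar from work on unique games \cite{KV,BKS}.

\section{Membership Graphs: Main Steps}

\noindent{\bf (1) Membership Graph Construction:}
All matrices in this step are indexed by $V'=\{x:d(x)<m\}$ and extended by zero. Let $\cZ$ be the set of pairs $(Z,Q)$ such that, for all $x,y$,
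\[
Z\succeq0,\qquad Z_{xy}\le\tfrac12(Q_{xy}+Q_{yx}),\qquad 0\le Q_{xy}\le1,\qquad \sum_y d(y)Q_{xy}\le m .
\]
Let $\cX$ be the set of pairs $(X,T)$ with $\sum_xd(x)X_{xx}\le1$ such that, for all $x,y$,
\[
X\succeq0,\qquad X_{xy}^2\le T_{xy}T_{yx},\qquad 0\le T_{xy}\le X_{xx},\qquad \sum_y d(y)T_{xy}\le mX_{xx}.
\]
The matrices $Q$ and $T$ need not be symmetric. The quadratic constraint is a $2\times2$ semidefinite constraint, so both sets are convex and compact. Solve
\begin{equation}\label{eq:game}
\max_{(Z,Q)\in\cZ}\ \min_{(X,T)\in\cX}\ \Gamma(Z,X),\qquad
\Gamma(Z,X)=\sum_{x,y}w_{xy}X_{xy}(Z_{xy}-2\theta)+\theta^2\sum_xd(x)X_{xx}.
\end{equation}
The membership graph is the optimal $Q$, completed by $Q_{xx}=1$ for any node with $d(x)=m$. It depends on $(\theta,m)$ and not on the labels.

\medskip\noindent{\bf (2) Smoothing:}
Let $H=(1-\theta)(I-\theta P)^{-1}$ and $Q^+_{xy}=(Q_{xy}+\alpha)/2$. For a constant $K$ specified below, put
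\begin{equation}\label{eq:region}
\Psi=HQ^+H^{\mathsf T},\qquad R(x)=\{y:\Psi_{xy}\ge1/K\}.
\end{equation}

\noindent{\bf (3) Candidate Cuts:}
Fix $\eta\in(0,1]$. For each node $x$, let $S(x)$ minimize
\begin{equation}\label{eq:flow}
F_x(S)=\Cut(S)-(1+\eta)(1-\theta)\bigl[\vol(S\cap R(x))-\vol(S\setminus R(x))\bigr].
\end{equation}
This is one minimum $s$--$t$ cut computation.

\medskip\noindent{\bf (4) Min-Cut Selection:}
Among the sets $S(x)$ with volume in $[\eta\theta m/16,\,2Km]$, return one of least cut value.

\medskip\noindent
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Learning with Membership Graphs}\\
{\bf Input}: $G$, parameters $\theta,m,K,\eta$, and possibly a labeled node $x$.\\
1. Compute $Q$ from \eqref{eq:game} and the regions $R(\cdot)$ from \eqref{eq:region}.\\
2. With a label and budget $m$, include each node $y$ with probability $Q_{xy}$.\\
3. With a label and budget $Km$, return $R(x)$.\\
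4. With no label, compute all candidates from \eqref{eq:flow} and select as in step (4).\\
\hline
\end{tabular}

\section{Analysis}

None of the results below assumes a sampling model. Statements about running time are for rational inputs.

\begin{thm}[Recovery]\label{thm:rec}
For every graph and all $\theta,m$, the membership graph $Q$ is a one-label rule with budget $m$. Simultaneously for all $\nu<\theta$ and all $u\in\cC(\theta,\nu,m)$, its recall satisfies
\[
\E_{\pi_u\otimes\pi_u}Q\ \ge\ \frac{\theta-\nu}{1-\nu}.
\]
A rule with budget $m$ that meets these bounds up to an additive $\xi\in(0,1)$ can be computed in time polynomial in the input length and $\log(1/\xi)$.
\end{thm}

\noindent{\bf Remark:}\\
(1) For a soft cluster with $\theta_2\ge0$, the choice $\theta=\theta_1$ gives recall at least $(\theta_1^2-\theta_2)/(\theta_1-\theta_2)$.\\
(2) For a hard cluster with conductance $\phi=1-\theta$ and inner gap $\lambda=1-\nu$, the bound is $1-\phi/\lambda$. Since $\lambda\le1$, a bound $1-c\,\phi/\lambda$ with any $c>1$ would be void for all clusters of conductance above $1/c$, even cliques. Theorem~\ref{thm:rec} applies with conductance arbitrarily close to $1$.

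\medskip
The next result shows that neither unlimited computation nor a fixed number of extra labels improves on the better of Theorem~\ref{thm:rec} and blind guessing.

\begin{thm}[Converse]\label{thm:conv}
Fix $\theta,\alpha\in(0,1)$, $\nu\in[0,1)$, $J,K\ge1$ and $\xi>0$. There is a graph with hard clusters $C_1,\dots,C_D\in\cC(\theta,\nu,m)$, each of volume $m=\alpha\vol(V)$, such that every rule with budget $Km$ and $J$ labels per class has recall at most $K\max\{\alpha,r\}+\xi$ on some $C_i$. Consequently
\begin{equation}\label{eq:minimax}
\inf_G\ \sup_Q\ \inf_{u\in\cC(\theta,\nu,m)}\E_{\pi_u\otimes\pi_u}Q\;=\;\max\Bigl\{\alpha,\frac{\theta-\nu}{1-\nu}\Bigr\},
\end{equation}
where $m=\alpha\vol(V)$ and $Q$ ranges over one-label rules with budget $m$.
\end{thm}

\noindent{\bf Remark:}
In the construction each $\mathbf 1_{C_i}$ is also the Perron vector of $C_i$. So \eqref{eq:minimax} is unchanged if we allow only hard clusters, or only soft ones.

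\medskip
With a budget of a constant multiple of $m$, the curve \eqref{eq:minimax} turns into a jump.

\begin{thm}[All or nothing]\label{thm:jump}
Let $0<\eta\le1$.
\begin{enumerate}
\item[(a)] Suppose that $\theta>\nu$, and let
\[
K=K(\theta,r,\eta)=\left\lceil\Bigl(\frac{6}{r\theta}\Bigr)^4\exp\Bigl(\frac{8}{\theta\sqrt{r\eta}}\Bigr)\right\rceil .
\]
On every graph, $\vol(R(x))\le Km$ for all $x$, and $\E_{x\sim\pi_u}\pi_u(R(x))\ge1-\eta$ for all $u\in\cC(\theta,\nu,m)$. It suffices to compute $Q$ to accuracy $\xi=\alpha$, so, given $K$, the regions are computable in polynomial time.
\item[(b)] Suppose that $\theta\le\nu$. For all $J,K\ge1$ there are a graph and a volume $m$ such that every rule with budget $Km$ and $J$ labels per class has recall at most $\eta$ on some hard cluster in $\cC(\theta,\nu,m)$.
\item[(c)] For $\theta=\nu=1/2$, statement (b) holds on arbitrarily large graphs even with $J=\lfloor c\log n\rfloor$, where $c=c(K,\eta)>0$.
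\end{enumerate}
\end{thm}

Finally we remove the label and return to cut values.

\begin{thm}[No labels]\label{thm:cut}
Let $\theta>\nu$, $0<\eta\le1$ and $K=K(\theta,r,\eta\theta/32)$. On every graph, each hard cluster $C\in\cC(\theta,\nu,m)$ contains a node $x$ whose candidate $S=S(x)$ satisfies
\[
\frac{\Cut(S)}{\vol(S)}\le(1+\eta)(1-\theta),\qquad
\vol(S\cap C)\ge\frac{\eta\theta}{8}\vol(C),\qquad \vol(S)\le2Km .
\]
If moreover $\vol(C)\ge m/2$ and $\Cut(C)/\vol(C)\ge(1-\theta)/2$, then step (4) returns a set of cut value at most $16K\Cut(C)$.
\end{thm}

\noindent{\bf Remark:}
The last two conditions only say that $m$ and $1-\theta$ match the cluster within a factor of two. Suppose that $\alpha\le1/(4K)$, so that the returned set is the smaller side of its cut. If $C$ is the small side of an optimal size-constrained cut, the objective of \cite{QS} with size measured by volume, we obtain a bicriteria approximation of that objective. Its factors depend only on $\theta$, $r$ and $\eta$, and not on $n$ or the unbalancedness.

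\section{Examples}

\subsection{Three Families of Graphs}

\noindent{\bf Clusters that lose most of their edges:}
Let $G$ be any unweighted $\Delta$-regular graph. Let $C$ induce a $k$-regular graph whose second adjacency eigenvalue is at most $2\sqrt k$. Then $\theta(C)=k/\Delta$ and $\nu(C)\le2/\sqrt k$. The cluster is above the threshold once $k>(2\Delta)^{2/3}$, wherever the other $\Delta-k$ edges of each node lead.

\medskip\noindent{\bf Low-dimensional graphs:}
Here soft clusters are needed. Let $C$ be an arc of $M\ge3$ nodes in a longer cycle. As a hard cluster it has $\theta=1-1/M$ and $\nu=\cos(\pi/(M-1))$, so it is below the threshold for large $M$. As a soft cluster it has $\theta_1=\cos(\pi/(M+1))$ and $\theta_2=2\theta_1^2-1$. Theorem~\ref{thm:rec} then gives recall at least $(1+\theta_1)/(1+2\theta_1)>2/3$.

\medskip\noindent{\bf RBF graphs:}
For $\nu>0$, the main component of the graph in Theorem~\ref{thm:conv} has weights of the form $g(x)g(y)\exp(-\beta\|b(x)-b(y)\|^2)$, where the $b(x)$ are binary vectors. It is a full RBF graph, rescaled at the nodes to have equal degrees. So the obstruction already occurs for similarity graphs of high-dimensional data.

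\subsection{Comments}

\noindent{\bf Tuning Parameters:}
The membership graph needs an upper bound $m$ on the volume and a lower bound $\theta$ on the retention. The memory $\nu$ is used only to set $K$. We have not optimized $K$.

\medskip\noindent{\bf Time Complexity:}
The algorithm solves one semidefinite max--min problem with $O(n^2)$ variables, inverts one matrix and computes $n$ minimum cuts. It reads the whole graph. We make no claim about practical speed and report no experiments.

\medskip\noindent{\bf Scope:}
Recall is averaged over a random label. The converse concerns worst-case graphs, and a particular graph may be easy below the threshold. We do not know whether $O(\log n)$ labels always give constant recall for fixed $\theta\le\nu$, or whether the cut problem of Theorem~\ref{thm:cut} is computationally hard there.

\section{Conclusions}

On worst-case graphs, whether a small cluster can be located from a few random labels is decided by two numbers that belong to the cluster alone. If retention exceeds memory, one graph computed on the same nodes serves all such clusters at a given volume bound and retention level, and unbalancedness costs nothing. Otherwise no graph construction and no learning algorithm gives a guarantee that survives as the cluster becomes a vanishing part of the data.

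\begin{thebibliography}{99}\small
\bibitem{AQS} C. Aksoylar, J. Qian and V. Saligrama. Clustering and community detection with imbalanced clusters. arXiv:1608.07605, 2016.
\bibitem{ACL} R. Andersen, F. Chung and K. Lang. Local graph partitioning using PageRank vectors. FOCS, 2006.
\bibitem{AL} R. Andersen and K. Lang. An algorithm for improving graph partitions. SODA, 2008.
\bibitem{AKKSTV} S. Arora, S. Khot, A. Kolla, D. Steurer, M. Tulsiani and N. Vishnoi. Unique games on expanding constraint graphs are easy. STOC, 2008.
\bibitem{BKS} B. Barak, P. Kothari and D. Steurer. Small-set expansion in shortcode graph and the 2-to-2 conjecture. ITCS, 2019.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{KV} S. Khot and N. Vishnoi. The unique games conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$. FOCS, 2005.
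\bibitem{LOT} J. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61, 2014.
\bibitem{Lieb} E. Lieb. On the lowest eigenvalue of the Laplacian for the intersection of two domains. \emph{Invent. Math.} 74, 1983.
\bibitem{MMV} K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Approximation algorithms for semi-random graph partitioning problems. arXiv:1205.2234, 2012.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. STOC, 2014.
\bibitem{Moser} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{MNS} E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields} 162, 2015.
\bibitem{NG} B. Nadler and M. Galun. Fundamental limitations of spectral clustering. NIPS, 2006.
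\bibitem{NJW} A. Ng, M. Jordan and Y. Weiss. On spectral clustering: analysis and an algorithm. NIPS, 2001.
\bibitem{OZ} L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA, 2014.
\bibitem{QS} J. Qian and V. Saligrama. Spectral clustering with unbalanced data. arXiv:1302.5134, 2013.
\bibitem{RST} P. Raghavendra, D. Steurer and P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC, 2010.
\bibitem{Sinop} A. K. Sinop. How to round subspaces: a new spectral clustering algorithm. arXiv:1503.00827, 2015.
\bibitem{Taming} Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239, 2026.
\bibitem{ZLM} Z. A. Zhu, S. Lattanzi and V. Mirrokni. A local algorithm for finding well-connected clusters. ICML, 2013.
\end{thebibliography}

\section*{Appendix: Proofs of Theorems}

When the cluster is fixed we write $\pi$ and $\omega$ for $\pi_u$ and $\omega_u$. The three lemmas follow the proofs of the theorems and do not depend on them.

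\medskip\noindent\textbf{Proof of Theorem \ref{thm:rec}:}
\begin{proof}
The budget constraint holds by construction. If $\supp u$ contains a node $x\notin V'$, then $\supp u=\{x\}$ and $d(x)=m$, so the recall is $1$. Assume therefore that $\supp u\subseteq V'$, and normalize so that $\langle u,u\rangle=1$.

Let $(Z,Q)\in\cZ$ satisfy $\min_{\cX}\Gamma(Z,\cdot)\ge-\zeta$, where $\zeta\ge0$. By Lemma~\ref{lem:game}, the optimum of \eqref{eq:game} does so with $\zeta=0$. The pair
\[
X_{xy}=u(x)u(y),\qquad T_{xy}=u(x)^2\,\mathbf 1\{u(y)>0\}
\]
belongs to $\cX$, because $\vol(\supp u)\le m$. For this pair, $\Gamma(Z,X)=\theta(u)(\E_\omega Z-2\theta)+\theta^2$. Since $\theta(u)\ge\theta$,
\begin{equation}\label{eq:low}
\E_\omega Z\ \ge\ 2\theta-\frac{\theta^2+\zeta}{\theta(u)}\ \ge\ \theta-\frac\zeta\theta .
\end{equation}
Write $Z_{xy}=\sum_jh_j(x)h_j(y)$ and sum \eqref{eq:mix} over $j$. Using $Z_{xx}\le1$ and $Z_{xy}\le(Q_{xy}+Q_{yx})/2$, we get
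\begin{equation}\label{eq:up}
\E_\omega Z\ \le\ \nu\,\E_\pi Z_{xx}+(1-\nu)\E_{\pi\otimes\pi}Z\ \le\ \nu+(1-\nu)\E_{\pi\otimes\pi}Q .
\end{equation}
For $\zeta=0$, \eqref{eq:low} and \eqref{eq:up} give recall at least $r$. For $\zeta=\xi\theta(1-\theta)$ they give recall at least $r-\xi$, since $1-\nu>1-\theta$.

It remains to find such a pair $(Z,Q)$. We use the following form of the ellipsoid method \cite[Theorem 4.3.13]{GLS}. Suppose that a convex body has a membership oracle and known inner and outer balls, and that a convex function has an approximate evaluation oracle. Then the function can be minimized over the body, to a given tolerance in value and feasibility, in oracle time polynomial in the encoding lengths of the balls and the tolerance.

Membership in $\cX$ and $\cZ$ can be decided in polynomial time. The entries of their members are bounded in absolute value by $1/\min_xd(x)$ and $1$ respectively. In $\cX$ the equality $T_{xx}=X_{xx}$ is forced, so we eliminate the variables $T_{xx}$. The remaining constraints are strict at
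\[
X=cI,\quad T_{xy}=cc'\ (x\ne y),\qquad c=\frac1{2\vol(V)},\quad c'=\frac{\min_{x\in V'}(m-d(x))}{2\vol(V)} .
\]
The constraints of $\cZ$ are strict at $Z=\alpha I/4$, $Q\equiv\alpha/2$. These points are centers of inner balls whose radii have polynomial encoding length.

The ellipsoid method on $\cX$ therefore evaluates the concave function $Z\mapsto\min_{\cX}\Gamma(Z,\cdot)$ to any accuracy, and the ellipsoid method on $\cZ$ maximizes it. This function has a Lipschitz constant of polynomial encoding length. So we may move the output slightly toward the center of $\cZ$, making it exactly feasible, with total loss at most $\zeta$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:conv}:}
\begin{proof}
Choose a rational $p=a/s\in(0,1)$ with $0\le p-\max\{\alpha,r\}\le\xi/(2K)$. Let $V_0=\{1,\dots,s\}^D$ and $b_i(x)=\mathbf 1\{x_i\le a\}$. Define
\[
\kappa(b,b')=1+\nu\,\frac{(b-p)(b'-p)}{p(1-p)},\qquad
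w_{xy}=\prod_{i=1}^D\frac{\kappa(b_i(x),b_i(y))}{s}.
\]
The values of $\kappa$ on $\{0,1\}^2$ are at least $1-\nu>0$. Each factor is a symmetric stochastic $s\times s$ matrix. It has eigenvalue $1$ on constants, $\nu$ on the function $b_i-p$, and $0$ on the orthogonal complement of these two. In particular all degrees equal $1$.

Let $C_i=\{x:b_i(x)=1\}$ and $m=ps^D$. From every node of $C_i$, the probability of staying in $C_i$ is
\[
p\,\kappa(1,1)=\nu+(1-\nu)p\ \ge\ \nu+(1-\nu)r=\theta .
\]
So $\pi_{C_i}$ is uniform and $\mathbf 1_{C_i}$ is a Perron vector. The walk on the induced subgraph draws coordinate $i$ uniformly from $\{1,\dots,a\}$ and moves the other coordinates as before. It is a tensor product, and its second eigenvalue is at most $\nu$. Hence $C_i\in\cC(\theta,\nu,m)$.

The sets $C_i$ are independent under the uniform law on $V_0$. For large $D$, Lemma~\ref{lem:ind} bounds the average recall by $Kp+\xi/2\le K\max\{\alpha,r\}+\xi$.

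If $p>\alpha$, add a separate component of volume $(p/\alpha-1)s^D$, so that $m=\alpha\vol(V)$. A negative label falls in this component with a probability and a law that do not depend on $i$. A rule on $V_0$ can thus simulate a rule on $V$ and intersect its output with $V_0$. So the bound persists.

Taking $J=K=1$ and letting $\xi\to0$ gives ``$\le$'' in \eqref{eq:minimax}. Theorem~\ref{thm:rec} and the rule $Q\equiv\alpha$ give ``$\ge$''.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:jump}:}
\begin{proof}
(a) The matrix $H=(1-\theta)\sum_{t\ge0}\theta^tP^t$ is stochastic, and $\langle1,Hg\rangle=\langle1,g\rangle$ for all $g$. Every row of $Q^+$ satisfies $\sum_yd(y)Q^+_{xy}\le m$. Hence so does every row of $Q'=HQ^+$ and of $\Psi=Q'H^{\mathsf T}$. Markov's inequality gives $\vol(R(x))\le Km$.

Fix $u\in\cC(\theta,\nu,m)$. Probabilities and expectations now refer to $(x,y)\sim\pi\otimes\pi$. The entries of $Q^+$ lie in $(0,1]$, and $\E Q^+\ge(r-\xi+\alpha)/2\ge r/2$ by Theorem~\ref{thm:rec}.

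Every row and every column of $\Psi$ has the form $Hg$ with $g>0$. By Lemma~\ref{lem:log} and the tensorization of variance,
\begin{equation}\label{eq:var}
\Var(\log\Psi)\le\E_y\Var_x(\log\Psi)+\E_x\Var_y(\log\Psi)\le16/\theta^2 .
\end{equation}
The columns of $Q'$ are $H$ applied to the columns of $Q^+$, and the rows of $\Psi$ are $H$ applied to the rows of $Q'$. With ratios taken entrywise, Cauchy--Schwarz and Lemma~\ref{lem:log} give
\[
\E(Q^+/\Psi)^{1/4}\le\Bigl(\E\sqrt{Q^+/Q'}\Bigr)^{1/2}\Bigl(\E\sqrt{Q'/\Psi}\Bigr)^{1/2}\le\sqrt2/\theta .
\]
Put $\tau=(r\theta/6)^4$. Since $Q^+\le(Q^+)^{1/4}\le1$,
\[
\frac r2\le\E Q^+\le\Pr(\Psi\ge\tau)+\tau^{1/4}\frac{\sqrt2}{\theta}\le\Pr(\Psi\ge\tau)+\frac r4 .
\]
The variance is half the mean squared difference of two independent copies. So for $L>0$,
\[
\Var(\log\Psi)\ge L^2\Pr(\Psi\ge\tau)\Pr(\Psi<\tau e^{-L}).
\]
With \eqref{eq:var} this yields $\Pr(\Psi<\tau e^{-L})\le64/(\theta^2rL^2)$. For $L=8/(\theta\sqrt{r\eta})$ the right side equals $\eta$, and $\tau e^{-L}\ge1/K$. This proves (a).

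(b) Here $r\le0$. Apply Theorem~\ref{thm:conv} with $\alpha=\eta/(2K)$ and $\xi=\eta/2$.

(c) Fix $\ell\ge1$ with $p=2^{-\ell}\le\eta/(2K)$, and let $V=\mathbb{F}_2^{\ell\times N}$. One step of the walk adds $ab^{\mathsf T}$, where $a$ is uniform in $\mathbb{F}_2^\ell\setminus\{0\}$ and $b$ is independent and uniform in $\mathbb{F}_2^N$. Use the transition probabilities as weights, so that all degrees equal $1$.

For nonzero $\sigma\in\mathbb{F}_2^N$, let $C_\sigma=\{M:M\sigma=0\}$, a set of volume $m=pn$. A step stays in $C_\sigma$ exactly when $b^{\mathsf T}\sigma=0$, which has probability $1/2$. After a change of basis, the induced walk is the same walk on $\mathbb{F}_2^{\ell\times(N-1)}$. Its eigenvalue at the character indexed by a matrix $Y\ne0$ is
\[
\E(-1)^{a^{\mathsf T}Yb}=\Pr(a^{\mathsf T}Y=0)\le\frac{2^{\ell-1}-1}{2^\ell-1}<\frac12 .
\]
Hence $C_\sigma\in\cC(1/2,1/2,m)$. Two distinct nonzero vectors over $\mathbb{F}_2$ are linearly independent, so the $D=2^N-1$ sets $C_\sigma$ are pairwise independent. If $J\le N/(4\ell)=(\log_2n)/(4\ell^2)$, then
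\[
Dp^{J+1}(1-p)^J\ge Dp^{2J+1}\ge(2^N-1)2^{-N/2-\ell}\longrightarrow\infty\qquad(N\to\infty).
\]
Lemma~\ref{lem:ind} now bounds the average recall by $\eta$ for all large $N$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:cut}:}
\begin{proof}
Put $\phi=1-\theta$. By Theorem~\ref{thm:jump}(a) there is $x\in C$ whose region $R=R(x)$ satisfies $\pi(C\setminus R)\le\eta\theta/32$.

We first discard weakly attached nodes, in order to compare $\pi$ with volume. For $y\in C$ let $d_C(y)=\sum_{z\in C}w_{yz}$, and put $W_C=\sum_{y\in C}d_C(y)\ge\theta\vol(C)$. Then $\pi(y)=d_C(y)/W_C$. Let
\[
B=\{y\in C:d_C(y)<\theta d(y)/2\},\qquad C'=C\setminus B .
\]
Removing $B$ from $C$ increases $\Cut-\phi\vol$ by at most $\sum_{y\in B}(2d_C(y)-\theta d(y))\le0$. Hence $\Cut(C')\le\phi\vol(C')$. Also $\sum_{y\in B}d_C(y)\le W_C/2$, so
\[
\vol(C')\ge W_C/2\ge\theta\vol(C)/2 .
\]
For $y\in C'$ we have $d(y)\le2W_C\pi(y)/\theta\le4\pi(y)\vol(C')/\theta$. Therefore $\vol(C'\setminus R)\le\eta\vol(C')/8$, and
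\[
F_x(C')\le\phi\vol(C')\bigl[1-(1+\eta)(1-\eta/4)\bigr]\le-\tfrac12\eta\phi\vol(C').
\]

The minimizer $S$ thus has $F_x(S)<0$. This implies $\Cut(S)<(1+\eta)\phi\vol(S)$. It also implies $\vol(S\setminus R)<\vol(S\cap R)$, so $\vol(S)\le2Km$. Since $F_x$ is submodular and $S$ minimizes it,
\[
-2\phi\vol(S\cap C')\le F_x(S\cap C')\le F_x(S)+F_x(C')-F_x(S\cup C')\le F_x(C').
\]
Hence $\vol(S\cap C)\ge\eta\vol(C')/4\ge\eta\theta\vol(C)/8$.

Under the two additional conditions, $S$ is admissible in step (4), and $\phi m\le4\Cut(C)$. The selected set then has cut value at most $\Cut(S)\le4K\phi m\le16K\Cut(C)$.
\end{proof}

\begin{lem}\label{lem:game}
The value of \eqref{eq:game} is nonnegative.
\end{lem}
\begin{proof}
The sets $\cZ$ and $\cX$ are nonempty, convex and compact, and $\Gamma$ is affine in each argument. By the minimax theorem it is enough to find, for each $(X,T)\in\cX$, a pair $(Z,Q)\in\cZ$ with $\Gamma(Z,X)\ge0$. Put $a_x=\sqrt{X_{xx}}$ and
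\[
Z_{xy}=\frac{X_{xy}}{a_xa_y},\qquad Q_{xy}=\frac{T_{xy}}{a_x^2},
\]
where a fraction with zero denominator is read as $0$. Then $Z\succeq0$, $0\le Q\le1$ and $\sum_yd(y)Q_{xy}\le m$. Moreover $Z_{xy}\le\sqrt{Q_{xy}Q_{yx}}\le(Q_{xy}+Q_{yx})/2$. So $(Z,Q)\in\cZ$.

Since $X\succeq0$, the identity $X_{xy}=a_xa_yZ_{xy}$ holds also when $a_xa_y=0$. Completing the square,
\begin{align*}
\Gamma(Z,X)&=\sum_{x,y}w_{xy}a_xa_y(Z_{xy}-\theta)^2+\theta^2\Bigl(\sum_xd(x)a_x^2-\sum_{x,y}w_{xy}a_xa_y\Bigr)\\
&=\sum_{x,y}w_{xy}a_xa_y(Z_{xy}-\theta)^2+\frac{\theta^2}{2}\sum_{x,y}w_{xy}(a_x-a_y)^2\ \ge\ 0 .\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:ind}
Let all degrees equal $1$. Let $C_1,\dots,C_D$ be hard clusters of volume $m=pn$, with each $\pi_{C_i}$ uniform on $C_i$. Suppose that they are pairwise independent as events under the uniform law on $V$. Then the recall of any rule with budget $Km$ and $J$ labels per class, averaged over $i$, is at most
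\[
Kp+\bigl(Dp^{J+1}(1-p)^J\bigr)^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $x_1,\dots,x_J,x_1',\dots,x_J',y$ be independent uniform nodes. Let $\Phi\in[0,1]$ be the probability that the rule includes $y$, given positive labels $x_j$ and negative labels $x'_j$. The budget gives $\E\Phi\le Kp$. The recall on $C_i$ equals $\E[\Phi\Lambda_i]$, where
\[
\Lambda_i=\frac{\mathbf 1_{C_i}(y)}{p}\prod_{j=1}^J\frac{\mathbf 1_{C_i}(x_j)}{p}\cdot\frac{1-\mathbf 1_{C_i}(x_j')}{1-p}.
\]
The $\Lambda_i$ are pairwise independent, with mean $1$ and second moment $p^{-J-1}(1-p)^{-J}$. Their average $\bar\Lambda$ therefore has variance at most $(Dp^{J+1}(1-p)^J)^{-1}$. Finally $\E[\Phi\bar\Lambda]\le\E\Phi+\E|\bar\Lambda-1|\le Kp+(\Var\bar\Lambda)^{1/2}$.
\end{proof}

\begin{lem}\label{lem:log}
Let $u$ be a cluster with $\nu(u)\le\theta\le\theta(u)$. Let $g:V\to(0,\infty)$ and $\psi=Hg$. Then
\[
\Var_\pi(\log\psi)\le\frac8{\theta^2},\qquad \E_\pi\sqrt{g/\psi}\le\frac{\sqrt2}{\theta}.
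\]
\end{lem}
\begin{proof}
Normalize so that $\langle u,u\rangle=1$, and put $A=\sum_xd(x)u(x)^2g(x)/\psi(x)$. Multiply the identity $\psi=(1-\theta)g+\theta P\psi$ by $d\,u^2/\psi$ and sum over $V$:
\[
1=(1-\theta)A+\theta\sum_{x,y}w_{xy}u(x)^2\frac{\psi(y)}{\psi(x)} .
\]
Let $h=\log(\psi/u)$ on $\supp u$, and keep only the terms with $x,y\in\supp u$. By the symmetry of $\omega$, the last sum is at least
\[
\theta(u)\,\E_\omega e^{h(y)-h(x)}=\theta(u)\,\E_\omega\cosh(h(y)-h(x))
\ge\theta\Bigl(1+\tfrac12\E_\omega(h(y)-h(x))^2\Bigr).
\]
By \eqref{eq:mix} with $\nu=\theta$, we have $\frac12\E_\omega(h(y)-h(x))^2\ge(1-\theta)\Var_\pi h$. Hence
\[
1\ge(1-\theta)A+\theta^2+\theta^2(1-\theta)\Var_\pi h,\qquad\text{so}\qquad A+\theta^2\Var_\pi h\le1+\theta\le2 .
\]
The case $g\equiv1$, in which $\psi\equiv1$, gives $\Var_\pi(\log u)\le2/\theta^2$. As $\log\psi=h+\log u$, the first claim follows.

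For the second claim, $\pi(x)=d(x)u(x)Pu(x)/\theta(u)$. By Cauchy--Schwarz and $\langle Pu,Pu\rangle\le1$,
\[
\E_\pi\sqrt{g/\psi}=\frac{\langle u\sqrt{g/\psi},\,Pu\rangle}{\theta(u)}\le\frac{\sqrt A}{\theta}\le\frac{\sqrt2}{\theta}.\qedhere
\]
\end{proof}

\end{document}
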